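# A sharp smoothness threshold for the Hölder continuity of optimal value functions under rotations of a compact convex graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider completely convex parametric problems with $r\ge2$ parameters and finitely many constraints, where the graph of the feasible set mapping is bounded and has a Slater point. Stein and Sudermann-Merx observed that most rotations of this graph make the optimal value function continuous up to the boundary of its domain. We determine how much more a rotation can achieve.

For constraints of class $C^{r,1}$, almost every rotation yields the Hölder exponent $1/2$, which is best possible. Without smoothness, almost every rotation yields all exponents below $1/(r+1)$. The transition is a jump: we construct a problem with a linear objective and one constraint, of class $C^{r,\gamma}$ for all $\gamma<1$, for which *no* rotation yields an exponent above $1/(r+1)$.

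More generally, for $C^s$ constraints, $1\le s\le\infty$, and $0\le\alpha\le1/2$, the smallest possible Hausdorff codimension of the set of rotations without $\alpha$-Hölder continuity is $\max\{0,\,1-r/(\max\{s,1/\alpha\}-1)\}$. Here $\alpha=0$ stands for continuity, and the corresponding $C^\infty$ example answers a question of Stein and Sudermann-Merx.

**Keywords:** Complete convexity, optimal value function, Hölder continuity, Sard's theorem, Hausdorff dimension.

**AMS subject classifications:** 90C31, 90C25, 52A20.

## 1 Introduction

The object of this article is the family of optimization problems

$$P(t):\quad \min_x\ f(t,x)\quad\text{s.t.}\quad g_i(t,x)\le0,\ i\in I,$$

where $t\in\mathbb R^r$ is a parameter, $x\in\mathbb R^n$, the set $I$ is finite, and $f$ and the $g_i$ are real-valued convex functions on $\mathbb R^N$, $N=r+n$. Such problems are called *completely convex*. The feasible sets $M(t)$ are the fibers of

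$$K=\operatorname{gph}M=\{z=(t,x)\in\mathbb R^N\mid g_i(z)\le0,\ i\in I\}.$$

All our results are subject to the following assumption.

**Assumption 1.1** *We have $r\ge2$ and $n\ge1$, the set $K$ is bounded, and some $z^*$ satisfies $g_i(z^*)<0$ for all $i\in I$.*

The optimal value function $f^*$ is convex, so its continuity is in doubt only on the boundary of its domain. Stein and Sudermann-Merx [12, Th. 2.12] prove continuity relative to the domain for $r=1$, and for any $r$ at those $t$ where $M(t)$ is a singleton. Using a theorem of Ewald, Larman and Rogers [3], they point out that after most small rotations of $K$ the singleton condition holds on the whole boundary ([12, Rem. 2.11]). We ask which modulus of continuity a rotation can produce, how many rotations can fail to produce it, and how the answers depend on the smoothness of the constraints.

We equip $SO(N)$ with the operator norm and the Haar probability measure, and denote its dimension by $D=N(N-1)/2$. For $Q\in SO(N)$ let $M_Q$ be the mapping with graph $QK$, and put

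$$f_Q^*(t)=\min_{x\in M_Q(t)}f(t,x),\qquad t\in\operatorname{dom}M_Q .$$

For $\alpha>0$ the *exceptional set* is

$$E_\alpha=\{Q\in SO(N)\mid f_Q^*\text{ is not }\alpha\text{-Hölder continuous on }\operatorname{dom}M_Q\}.$$

The set $E_0$ consists of those $Q$ for which $f_Q^*$ is discontinuous relative to $\operatorname{dom}M_Q$. These sets grow with $\alpha$.

**Example 1.2** *For $f(t,x)=x_1$ and the single constraint $\|t\|^2+\|x\|^2\le1$, each rotation gives $f_Q^*(t)=-\sqrt{1-\|t\|^2}$. Hence $E_\alpha=SO(N)$ for all $\alpha>1/2$, and only exponents up to $1/2$ are of interest.*

By $C^{k,\gamma}$, $\gamma\in[0,1]$, we mean the $C^k$ functions whose derivatives of order $k$ are locally $\gamma$-Hölder continuous, with $C^{k,0}=C^k$. For real $s\ge1$ we put $C^s=C^{\lfloor s\rfloor,s-\lfloor s\rfloor}$.

Our first main result, Theorem 3.8, locates a threshold. For $C^{r,1}$ constraints, almost every rotation achieves the exponent $1/2$ of Example 1.2. For $C^s$ constraints with $s<r+1$, the critical exponent is $1/(r+1)$, as it is without any smoothness, and all rotations together may fail to exceed it. Neither the threshold nor the exponents depend on $n$.

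The second main result, Theorem 3.9, states that for $s\in[1,\infty]$ and $\alpha\in[0,1/2]$ the largest Hausdorff dimension of $E_\alpha$ among problems with $C^s$ constraints is

$$D-1+\min\left\{1,\ \frac{r}{\max\{s,1/\alpha\}-1}\right\}.\tag{1}$$

The closest earlier results known to us concern either the singleton condition for almost all positions of a convex body ([3, 14]) or Hölder exponents in a prescribed position ([5, 6]). Remark 3.11 gives a comparison.

Section 2 contains two upper bounds for $E_\alpha$, one from convexity and one from smoothness. In Section 3 we construct matching examples and deduce the main results. Section 4 comments on their scope. Throughout, $B$ is the closed unit ball of the space at hand, $\dim$ is Hausdorff dimension, and $c,C$ are positive constants which may change from line to line.

## 2 Continuity properties of $f_Q^*$

### 2.1 A boundary modulus

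Both upper bounds are proved for the function

$$\omega_Q(\varepsilon)=\max\{\|x-\bar x\|\mid (\bar t,\bar x),(t,x)\in QK,\ \bar t\in\operatorname{bd}\operatorname{dom}M_Q,\ \|t-\bar t\|\le\varepsilon\},$$

which does not involve $f$. The singleton condition on the boundary reads $\omega_Q(0)=0$.

**Lemma 2.1**

*a) $\omega_Q(\varepsilon)$ is nondecreasing and $\omega_Q(\varepsilon)/\varepsilon$ is nonincreasing in $\varepsilon>0$.*

*b) If $(t,x),(t',x')\in QK$ satisfy $\|t-t'\|\le d$ and $\operatorname{dist}(t,\operatorname{bd}\operatorname{dom}M_Q)\le d$, then $\|x-x'\|\le3\omega_Q(d)$.*

*c) If $\omega_Q(\varepsilon)=O(\varepsilon^\alpha)$ for $\varepsilon\searrow0$ with $\alpha\in(0,1]$, then $f_Q^*$ is $\alpha$-Hölder continuous on $\operatorname{dom}M_Q$, and so is $M_Q$ in the Hausdorff distance.*

**Proof.** For a), move $(t,x)$ along the segment towards $(\bar t,\bar x)$. For b), choose a boundary point $\bar t$ nearest to $t$ and some $\bar x\in M_Q(\bar t)$. Comparison with $\bar x$ gives $\|x-x'\|\le\omega_Q(d)+\omega_Q(2d)\le3\omega_Q(d)$.

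For c), let $x\in M_Q(t)$, $t'\in\operatorname{dom}M_Q$ and $\varepsilon=\|t-t'\|>0$. With $d=\max\{\varepsilon,\operatorname{dist}(t,\operatorname{bd}\operatorname{dom}M_Q)\}$, the point $t''=t+(d/\varepsilon)(t'-t)$ lies in the domain. For $x''\in M_Q(t'')$ we have $x+(\varepsilon/d)(x''-x)\in M_Q(t')$, so that

$$\operatorname{dist}(x,M_Q(t'))\le3(\varepsilon/d)\,\omega_Q(d)\le3\omega_Q(\varepsilon).$$

This proves the assertion on $M_Q$. The assertion on $f_Q^*$ follows since $f$ is Lipschitz continuous on $QK$. •

### 2.2 General convex constraints

By compactness, the sets $A(\varepsilon,\ell)=\{Q\mid\omega_Q(\varepsilon)\ge\ell\}$ are closed. We estimate their measure by means of Macbeath regions [7], the tool which also underlies the cap covering argument in [3].

**Lemma 2.2** *For all sufficiently small $\varepsilon>0$ and all $\ell>0$, the measure of $A(\varepsilon,\ell)$ is at most $C\varepsilon\ell^{-(r+1)}$.*

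**Proof.** Translations of $K$ do not affect $\omega_Q$, so we may assume $\rho B\subseteq K\subseteq RB$. Let $\varepsilon\le\rho/2$. We first treat $n=1$, for an arbitrary compact convex set between these balls, with a constant depending only on $r,\rho,R$.

For $z\in\operatorname{int}K$ put $S(z)=(K-z)\cap(z-K)$. With $\eta=(1+R/\rho)\varepsilon$, let $W$ be the set of interior points of $K$ within distance $2\eta$ of $\operatorname{bd}K$. Comparing $K$ with $(1-2\eta/\rho)K$ shows $\operatorname{vol}W\le C\varepsilon$. The function

$$\psi(v)=\int_W\frac{\mathbf 1_{2S(z)}(v)}{\operatorname{vol}S(z)}\,dz$$

has integral $2^N\operatorname{vol}W$. Thus $T=\{v\mid\psi(v)\ge3^{-N}\}$ has volume at most $C\varepsilon$, and it is star-shaped about the origin.

We claim that $S(m)\subseteq T$ for each $m\in\operatorname{int}K$ within distance $\eta$ of $\operatorname{bd}K$. Let $z=m+a/2$ with $a\in S(m)$. The identities

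$$z\pm\tfrac12b=\tfrac12(m+a)+\tfrac12(m\pm b),\qquad m\pm\tfrac23b=\tfrac23(z\pm b)+\tfrac13(m-a)$$

give $\frac12S(m)\subseteq S(z)\subseteq\frac32S(m)$. The second identity with $b=0$ and the concavity of $\operatorname{dist}(\cdot,\operatorname{bd}K)$ on $K$ give $z\in W$. For $v\in S(m)$, integration over $m+\frac12S(m)$ therefore yields $\psi(v)\ge2^{-N}(3/2)^{-N}$, as claimed.

Now let $Q\in A(\varepsilon,\ell)$, and let $\bar z,z$ attain the maximum in $\omega_Q(\varepsilon)$. Their midpoint is within distance $\varepsilon$ of $\operatorname{bd}QK$. With $\lambda=\varepsilon/\rho\le1/2$ we have $(1-\lambda)[\bar z,z]+\varepsilon B\subseteq QK$. Hence $m=(1-\lambda)(\bar z+z)/2$ is an interior point within distance $\eta$ of $\operatorname{bd}QK$, and $m\pm(\ell/4)e_N\in QK$. The claim yields $(\ell/4)Q^{-1}e_N\in T$. Since $Q^{-1}e_N$ is uniformly distributed on the sphere and $T$ is star-shaped, this event has probability at most $C\varepsilon\ell^{-N}$. Here $N=r+1$.

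For general $n$, let $K_j(Q)\subseteq\mathbb R^{r+1}$ be the image of $QK$ under $(t,x)\mapsto(t,x_j)$. If $Q\in A(\varepsilon,\ell)$, then for some $j$ the boundary modulus of $K_j(Q)$ at $\varepsilon$ is at least $\ell/\sqrt n$. For $O\in SO(r+1)$ acting on $(t,x_j)$ we have $K_j(OQ)=OK_j(Q)$, and $\rho B\subseteq K_j(Q)\subseteq RB$. The case $n=1$, the invariance of the Haar measure and Fubini's theorem complete the proof. •

The next lemma converts this measure estimate into a covering estimate.

**Lemma 2.3** *Let $\delta=\varepsilon/\ell\le1/4$, $Q\in A(\varepsilon,\ell)$ and $\|Q'-Q\|\le\delta$. Then $Q'\in A(\varepsilon,\ell/18)$.*

**Proof.** By convexity there are $(\bar t,\bar x),(t,x)\in QK$ with $\bar t\in\operatorname{bd}\operatorname{dom}M_Q$, $\|t-\bar t\|\le\varepsilon$ and $\|x-\bar x\|=\ell$. Let $\nu$ be an outer unit normal to $\operatorname{dom}M_Q$ at $\bar t$. Denote the images of $(\bar t,\bar x)$, $(t,x)$ and $(\nu,0)$ under $Q'Q^{-1}$ by $(\bar t',\bar x')$, $(t',x')$ and $(\nu_t,\nu_x)$. Then $(\nu_t,\nu_x)$ is an outer normal to $Q'K$ at $(\bar t',\bar x')$, and

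$$\|t'-\bar t'\|\le3\varepsilon,\qquad\|x'-\bar x'\|\ge\ell/2,\qquad\|\nu_t\|\ge1/2,\qquad\|\nu_x\|\le\delta .$$

Put $d=\operatorname{dist}(\bar t',\operatorname{bd}\operatorname{dom}M_{Q'})$. If $d\le3\varepsilon$, Lemma 2.1 gives $\ell/2\le3\omega_{Q'}(3\varepsilon)\le9\omega_{Q'}(\varepsilon)$.

If $d>3\varepsilon$, choose $x''\in M_{Q'}(\bar t'+d\nu_t/\|\nu_t\|)$. The normal inequality implies $0\ge d/2-\delta\|x''-\bar x'\|$. By Lemma 2.1,

$$\frac d{2\delta}\le3\omega_{Q'}(d)\le\frac{3d}{\varepsilon}\,\omega_{Q'}(\varepsilon),$$

that is, $\omega_{Q'}(\varepsilon)\ge\ell/6$. •

**Proposition 2.4** *Let $\alpha\in(0,1)$. Then $\omega_Q(\varepsilon)=O(\varepsilon^\alpha)$ holds for all $Q$ outside a set of dimension at most $D-1+r\alpha/(1-\alpha)$.*

**Proof.** Put $\varepsilon_k=2^{-k}$, $\ell_k=\varepsilon_k^\alpha$ and $\delta_k=\varepsilon_k^{1-\alpha}$. A rotation violating the estimate lies in infinitely many of the sets $A(\varepsilon_k,\ell_k)$.

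For large $k$, take a maximal $\delta_k$-separated subset of $A(\varepsilon_k,\ell_k)$. The open balls of radius $\delta_k/2$ around its points are disjoint, have measure at least $c\delta_k^D$, and lie in $A(\varepsilon_k,\ell_k/18)$ by Lemma 2.3. By Lemma 2.2 their number is at most

$$C\delta_k^{-D}\varepsilon_k\ell_k^{-(r+1)}=C\delta_k^{-(D-1+r\alpha/(1-\alpha))}.$$

The doubled balls cover $A(\varepsilon_k,\ell_k)$. For every exponent above $D-1+r\alpha/(1-\alpha)$, the corresponding powers of the radii of all these balls are summable, which proves the assertion. •

### 2.3 Smooth constraints

Let the $g_i$ now be of class $C^2$. As is customary in genericity results for nonlinear programs (e.g., [11]), we obtain a second order condition from Sard's theorem. We need it at all boundary parameters at once, and without assuming linear independence of the active gradients.

Let $X(Q)$ be the matrix of the last $n$ rows of $Q$. For $\emptyset\ne J\subseteq I$, let $\mathcal Y_J$ be the set of pairs $(z,\mu)\in\mathbb R^N\times(0,\infty)^J$ such that $\sum_{i\in J}\mu_i=1$ and the $g_i$, $i\in J$, vanish at $z$ with linearly independent gradients. If nonempty, $\mathcal Y_J$ is a manifold of dimension $N-1$. Put

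$$\Psi_J(z,\mu,Q)=X(Q)\sum_{i\in J}\mu_i\nabla g_i(z).$$

We call $Q$ *regular* if zero is a regular value of $\Psi_J(\cdot,\cdot,Q):\mathcal Y_J\to\mathbb R^n$ for each $J$.

**Lemma 2.5** *Each regular $Q$ satisfies $\omega_Q(\varepsilon)=O(\sqrt\varepsilon)$.*

**Proof.** After replacing $g_i$ by $g_i\circ Q^{-1}$ we may assume that $Q$ is the identity. If the assertion fails, there are $\bar z^k=(\bar t^k,\bar x^k)$ and $(t^k,x^k)$ in $K$ with

$$\bar t^k\in\operatorname{bd}\operatorname{dom}M,\qquad\ell_k:=\|x^k-\bar x^k\|>0,\qquad\|t^k-\bar t^k\|\le\varepsilon_k=o(\ell_k^2),$$

where $\varepsilon_k>0$. Contracting each pair towards $\bar z^k$ by the factor $\sqrt{\varepsilon_k}/\ell_k$ preserves these properties and ensures $\ell_k\to0$.

At $\bar z^k$ the set $K$ has a nonzero normal with vanishing $x$-part. The Slater condition thus provides $\mu^k\ge0$ with

$$\sum_i\mu_i^k=1,\qquad\mu_i^kg_i(\bar z^k)=0,\ i\in I,\qquad\sum_i\mu_i^k\nabla_xg_i(\bar z^k)=0 .$$

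Along a subsequence, $\bar z^k\to\bar z$, $\mu^k\to\mu$ and $(x^k-\bar x^k)/\ell_k\to\xi\ne0$. Put

$$a_i^k=\langle\nabla_xg_i(\bar z^k),x^k-\bar x^k\rangle,\qquad b_i^k=g_i(\bar t^k,x^k)-g_i(\bar z^k)-a_i^k\ \ge0 .$$

For $\mu_i^k>0$ we have $a_i^k+b_i^k=g_i(\bar t^k,x^k)\le C\varepsilon_k$. Summation gives $\sum_i\mu_i^kb_i^k\le C\varepsilon_k$.

Consider an index with $\mu_i>0$, so that $g_i(\bar z)=0$. From $b_i^k=o(\ell_k^2)$ we obtain $\xi^\top\nabla^2_{xx}g_i(\bar z)\xi=0$. From $a_i^k\le C\varepsilon_k$ we obtain $\langle\nabla_xg_i(\bar z),\xi\rangle\le0$. The Hessian is positive semi-definite, and the $\mu$-weighted sum of the latter inner products vanishes. Therefore

$$\nabla^2g_i(\bar z)\binom0\xi=0,\qquad\langle\nabla_xg_i(\bar z),\xi\rangle=0\qquad\text{whenever }\mu_i>0.\tag{2}$$

The vector $\sum_i\mu_i\nabla g_i(\bar z)$ is nonzero by the Slater condition. By Carathéodory's theorem it is a positive combination of linearly independent gradients, indexed by a subset $J$ of the support of $\mu$. Normalizing the coefficients gives a zero of $\Psi_J(\cdot,\cdot,Q)$ in $\mathcal Y_J$. By (2), the range of the derivative at this zero is orthogonal to $\xi$, contradicting regularity. •

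We use Moreira's version [10] of Sard's theorem: *if a mapping from an open subset of $\mathbb R^a$ to $\mathbb R^b$, $a\ge b$, is of class $C^{k,\gamma}$ with $k\ge1$ and $\gamma\in[0,1]$, then its critical values form a null set for the Hausdorff measure of dimension $b-1+(a-b+1)/(k+\gamma)$.* The case of Lebesgue measure with $\gamma=1$ is due to Bates [2].

**Proposition 2.6** *Let the $g_i$ be of class $C^{k+1,\gamma}$ with $k\ge1$ and $\gamma\in[0,1]$. Then $\omega_Q(\varepsilon)=O(\sqrt\varepsilon)$ holds for all $Q$ outside a null set for the Hausdorff measure of dimension $D-1+r/(k+\gamma)$.*

**Proof.** At a zero of $\Psi_J$, the nonzero vector $Q\sum_{i\in J}\mu_i\nabla g_i(z)$ lies in $\mathbb R^r\times\{0\}$. As $Q$ varies, its velocities fill its orthogonal complement, which contains $\{0\}\times\mathbb R^n$. Hence the derivative of $\Psi_J$ with respect to $Q$ is onto, and $\Psi_J^{-1}(0)$ is a $C^{k,\gamma}$ manifold of dimension $D+r-1$.

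Where the projection of this manifold to $SO(N)$ is a submersion, the range of the derivative with respect to $(z,\mu)$ contains that of the derivative with respect to $Q$. Thus every non-regular $Q$ is a critical value of one of these finitely many projections. Moreira's theorem, applied in countably many charts, and Lemma 2.5 give the assertion. •

## 3 Problems with many exceptional rotations

Throughout this section the constructed problems have the objective $f(t,x)=x_1$ and a single constraint. For $\eta>0$ we fix a convex $C^\infty$ function $\chi_\eta:\mathbb R\to[0,\infty)$ with $\chi_\eta=0$ on $(-\infty,-\eta]$, $\chi_\eta''>0$ on $(-\eta,\infty)$ and $\chi_\eta(0)=1$.

### 3.1 Discontinuity on a hypersurface of rotations

A cone with a vertical generator is the standard source of discontinuity ([8], [12, Ex. 2.3]). The final section of [12] asks whether inner semi-continuity of $M$ can also fail for convex constraint functions with a Slater point. It can, since the apex of the cone plays no role.

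**Proposition 3.1** *There is a problem with one $C^\infty$ constraint for which $E_0$ contains a smooth hypersurface through the identity. For each $Q$ in this hypersurface, $M_Q$ is not inner semi-continuous relative to its domain.*

**Proof.** Put $a=(e_1+e_{r+1})/\sqrt2$. Mollifying $\max\{\cdot,1/4\}$ and composing with the norm gives a convex $C^\infty$ function $\vartheta\ge\|\cdot\|$ with $\vartheta(z)=\|z\|$ for $\|z\|\ge1/2$. Define

$$g(z)=\chi_1\big(\vartheta(z)-\sqrt2\langle a,z\rangle\big)+\chi_1\big(\|z\|^2-10\big)-1 .$$

Then $g(a)<0$, and $K$ is a bounded subset of the cone $\{z\mid\|z\|\le\sqrt2\langle a,z\rangle\}$. It contains all points of this cone with $1\le\|z\|\le3$.

Consider the rotations for which $\sqrt2\,Qa=(\hat t,\hat x)$ with unit vectors $\hat t,\hat x$ and $\hat x_1>0$. They form a hypersurface through the identity, because $Q\mapsto Qa$ is a submersion onto the sphere. With the orthogonal decompositions $t=\tau\hat t+t'$ and $x=\xi\hat x+x'$, the rotated cone is given by

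$$\tau+\xi\ge0,\qquad\|t'\|^2+\|x'\|^2\le2\tau\xi .$$

In particular, $\hat x\in M_Q(0)$ and $f_Q^*(0)\le\hat x_1$.

As $r\ge2$, for small $\tau>0$ we may choose $t(\tau)=\tau\hat t+t'$ with $\|t'\|^2=4\tau$. Then $t(\tau)\to0$ and $2\hat x\in M_Q(t(\tau))$. Every $x\in M_Q(t(\tau))$ satisfies $\xi\ge2$ and $\|x'\|=O(\sqrt\tau)$. Such points cannot approach $\hat x$, and $f_Q^*(t(\tau))\to2\hat x_1>f_Q^*(0)$. •

### 3.2 Separated sets close to every hyperplane

We shall twice need a well separated set which comes close to each member of a large family. The following lemma is a variant of the random construction of $\varepsilon$-nets [4]. For related separated sets see [1].

**Lemma 3.2** *Let $\mu$ be a finite non-atomic Borel measure on a compact metric space, and let $\mathcal N$ be a finite set. Suppose that to each element of $\mathcal N$ there belong disjoint Borel sets $U_1,\dots,U_m$ with $\mu(U_i)\le L$ and Borel subsets $G_i\subseteq U_i$ with $\mu(G_i)\ge q$. If $mqe^{-L}>\log|\mathcal N|$, there is a finite set $\Pi$ such that, for each element of $\mathcal N$, some $U_i$ contains exactly one point of $\Pi$, and this point lies in $G_i$.*

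**Proof.** Let $\Pi$ be a Poisson process with intensity $\mu$. For a fixed element of $\mathcal N$, the $m$ events in question are independent and have probabilities $\mu(G_i)e^{-\mu(U_i)}\ge qe^{-L}$. All of them fail with probability at most $\exp(-mqe^{-L})<1/|\mathcal N|$. •

We refer to the points of $\Pi$ singled out in this way as *selected*.

**Lemma 3.3** *There is $C_0\ge1$ such that, for all sufficiently small $\rho>0$ and $\tau=C_0\rho^r\log(1/\rho)$, some $\rho$-separated set $Y\subseteq B\subseteq\mathbb R^r$ with $0\in Y$ has distance at most $\tau$ from every hyperplane meeting $\frac12B$.*

**Proof.** Write these hyperplanes as $\{y\mid\langle v,y\rangle=\sigma\}$ with $\|v\|=1$ and $|\sigma|\le1/2$. Let $\mathcal N$ be a product of $\tau/4$-nets for $v$ and $\sigma$, of size at most $C\tau^{-r}$. Then $\log|\mathcal N|\le C\log(1/\rho)$.

Each hyperplane from $\mathcal N$ contains $m\ge c\rho^{1-r}$ points $b_i$ with $2\rho<\|b_i\|\le3/4$ and mutual distances above $4\rho$. Put

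$$U_i=b_i+2\rho B,\qquad G_i=\{y\in b_i+\rho B\mid|\langle v,y\rangle-\sigma|\le\tau/2\},$$

and let $\mu$ be $\rho^{-r}$ times Lebesgue measure on $B$. Since $r\ge2$, we have $\tau\le\rho$ for small $\rho$. Thus $\mu(U_i)\le C$ and $\mu(G_i)\ge q:=c\tau/\rho$, so that $mq\ge cC_0\log(1/\rho)$.

The constants $c,C$ do not depend on $C_0$, so Lemma 3.2 applies for large $C_0$. Let $Y$ consist of the origin and the selected points. It is $\rho$-separated and within $\tau/2$ of each hyperplane from $\mathcal N$. Passing to an arbitrary hyperplane costs at most another $\tau/2$. •

### 3.3 A convex function with many flat points

Whitney [13] showed that Sard's theorem fails below the critical smoothness by prescribing the values of a function on a Cantor set of critical points. We adapt this idea to prescribe the *gradients* of a *convex* function on a Cantor set of flat points.

**Proposition 3.4** *There exist a strictly convex $C^2$ function $F:\mathbb R^r\to\mathbb R$ with $|F(y)-\|y\|^2/2|\le1$, a compact set $Z\subseteq2B$ with $\mathcal P:=\nabla F(Z)\subseteq2B$, and positive null sequences $(\ell_k)$, $(\varepsilon_k)$ with*

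$$F(y+v)-F(y)-\langle\nabla F(y),v\rangle\le\varepsilon_k\qquad\text{for }y\in Z,\ \|v\|\le\ell_k.\tag{3}$$

*They can be chosen to satisfy either one of the following:*

*a) $F\in C^s$ for all $s<r+1$, $\varepsilon_k=\ell_k^{r+1+o(1)}$, and $\mathcal P$ meets every hyperplane which meets $\frac12B$.*

*b) For a given $\beta\in[r+1,\infty)$ we have $F\in C^\beta$, $\varepsilon_k=o(\ell_k^\beta)$, and $\dim(\mathcal P\cap\eta B)\ge r/(\beta-1)$ for all $\eta>0$.*

**Proof.** *The Cantor set.* With a large constant $k_0$ put $\rho_k=1/(k+k_0)$, $k\ge1$, and take $Y_k,\tau_k$ from Lemma 3.3. Let $\ell_0=1$ and $\ell_k=\rho_k\ell_{k-1}/16$. From $\log(1/\ell_k)\sim k\log k$ we get

$$\ell_{k+1}=\ell_k^{1+o(1)},\qquad2^k=\ell_k^{o(1)},\qquad\prod_{j\le k}2\tau_j=\ell_k^{r+o(1)}.\tag{4}$$

Let $Z$ be the set of sums $y=\sum_{j\ge1}\ell_{j-1}a_j$ with $a_j\in Y_j$. The $k$th partial sum $y^k$ satisfies $\|y-y^k\|\le2\ell_k$. Two $k$th partial sums whose coefficients first differ at $j\le k$ have distance at least $\rho_j\ell_{j-1}-4\ell_j\ge12\ell_k$. We may thus extend the set of $k$th partial sums to a maximal $12\ell_k$-separated set $\Lambda_k\subseteq\mathbb R^r$.

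*The function.* Fix an even, nonnegative $C^\infty$ kernel with integral one and support in $B$. Let $F_k$ be the mollification at scale $\ell_k$ of the convex function

$$\max_{b\in\Lambda_k}\Big(\langle b,y\rangle-\tfrac12\|b\|^2\Big)=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(y,\Lambda_k)^2 .$$

For $b\in\Lambda_k$, the function $F_k$ is affine with gradient $b$ on $b+5\ell_kB$. Since $\operatorname{dist}(\cdot,\Lambda_k)\le12\ell_k$, the derivatives of order $j\ge0$ of $R_k=F_k-\frac12\|\cdot\|^2$ are bounded by $C_j\ell_k^{2-j}$. By interpolation, the $C^s$ norm of $R_k$ is at most $C_s\ell_k^{2-s}$ for each real $s\ge2$.

For positive numbers $\kappa_k$ with $\kappa_1=1$ and $\kappa_{k+1}\le\kappa_k/2$, to be chosen below, define

$$F=\sum_{k\ge1}(\kappa_k-\kappa_{k+1})F_k=\tfrac12\|\cdot\|^2+\sum_{k\ge1}(\kappa_k-\kappa_{k+1})R_k .$$

For large $k_0$ the last sum is bounded by one in absolute value. For $s\ge2$ we have $F\in C^s$ whenever

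$$\sum_k\kappa_k\ell_k^{2-s}<\infty,\tag{5}$$

in particular for $s=2$. All $F_k$ are convex, and the midpoint convexity gap of $F_k$ at $y\ne\tilde y$ is at least $\|y-\tilde y\|^2/8-C\ell_k^2$. This is positive for large $k$, so $F$ is strictly convex.

For $y\in Z$, the functions $F_1,\dots,F_k$ are affine on $y+\ell_kB$, and the remaining ones have uniformly bounded Hessians. This proves (3) with $\varepsilon_k=C\kappa_{k+1}\ell_k^2$. Moreover,

$$\nabla F(y)=\sum_k(\kappa_k-\kappa_{k+1})y^k=\sum_{j\ge1}\theta_{j-1}a_j,\qquad\theta_j:=\kappa_{j+1}\ell_j .\tag{6}$$

Here $\theta_0=1$ and $\theta_j\le\rho_j\theta_{j-1}/16$, so $\mathcal P\subseteq2B$.

*Part a).* Put $\kappa_{k+1}=32\kappa_k\tau_k/\rho_k$, which is admissible for large $k_0$ because $r\ge2$. Then $\theta_k=2\tau_k\theta_{k-1}$, and (4) gives $\kappa_k=\ell_k^{r-1+o(1)}$. This yields (5) for all $s<r+1$, as well as $\varepsilon_k=\ell_k^{r+1+o(1)}$.

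Let a hyperplane $H$ be within distance $\theta_{k-1}/2$ of $\sum_{j<k}\theta_{j-1}a_j$. For $k=1$ this means that $H$ meets $\frac12B$. After translation and scaling, Lemma 3.3 provides $a_k\in Y_k$ such that the next partial sum is within distance $\tau_k\theta_{k-1}=\theta_k/2$ of $H$. By induction and (6), $H$ meets $\mathcal P$.

*Part b).* Put $\kappa_k=2^{1-k}(\ell_k/\ell_1)^{\beta-2}$. Then (5) holds for $s=\beta$, and we have $\varepsilon_k=o(\ell_k^\beta)$ and $\theta_k=\ell_k^{\beta-1+o(1)}$.

Choose the $a_j\in Y_j$ independently and uniformly, and consider the distribution of the sum (6). It gives positive mass to each ball $\eta B$, as $0\in Y_j$ for all $j$. Sums whose coefficients first differ at $j$ have distance at least $\rho_j\theta_{j-1}-4\theta_j\ge12\theta_j$. Hence a set with diameter in $[\theta_{k+1},\theta_k)$ has mass at most $\prod_{j\le k}|Y_j|^{-1}$.

Applying Lemma 3.3 to parallel hyperplanes shows $|Y_j|\ge1/(2\tau_j)$. By (4), the above mass is thus at most $\theta_{k+1}^{r/(\beta-1)+o(1)}$. The mass distribution principle gives the dimension bound. •

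### 3.4 From flat points to exceptional rotations

We now replace small caps of the ball from Example 1.2 by pieces modelled on $F$. Write $z=(h,y,y')\in\mathbb R\times\mathbb R^r\times\mathbb R^{n-1}$, so that $t=(h,y_1,\dots,y_{r-1})$ and $x=(y_r,y')$. For $n=1$ the component $y'$ is absent. With $w=(y,y')$ and a small $\delta>0$, put

$$\Phi(w)=F(y)+\tfrac12\|y'\|^2,\qquad\Gamma(h,w)=h-1+\tfrac{\delta^2}2\big(\Phi(w/\delta)+7\big).$$

Let $\mathcal R\subseteq SO(N)$ be a finite set for which the points $Re_1$, $R\in\mathcal R$, have mutual distances at least $10\delta$. Our constraint function is

$$g(z)=\chi_{\delta^2}\big(\|z\|^2-1\big)+\sum_{R\in\mathcal R}\chi_{\delta^2}\big(\Gamma(R^{-1}z)\big)-1.\tag{7}$$

It is convex and as smooth as $F$.

To each rotation in the neighborhood

$$\mathcal U=\{Q\in SO(N)\mid\|X(Q)-X(\mathrm{Id})\|<c_1,\ \|X(Q)e_1\|<c_1\delta\}$$

of the identity we assign a hyperplane in $\mathbb R^r$. Let $q_j=(\sigma_j,v_j,v_j')$, $j=1,\dots,n$, be the rows of $X(Q)$. For $Q\in\mathcal U$ we have $|\sigma_j|<c_1\delta$. The vector $v_1$ is close to $e_r$, the vectors $v_1'$ and $v_2,\dots,v_n$ are small, and $v_2',\dots,v_n'$ are close to the standard basis of $\mathbb R^{n-1}$. We may therefore fix $c_1\in(0,1)$, independently of $\delta$, such that the following holds on $\mathcal U$:

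- There is a unique vector $u\in q_1+\operatorname{span}\{q_2,\dots,q_n\}$ of the form $u=(\sigma,v,0)$. It satisfies $\|v\|\ge1/2$ and $|\sigma|\le\delta/8$.
- For each $p\in2B$ there is some $y'$ with $\|y'\|\le1$ for which $(1,\delta p/2,\delta y'/2)$ is orthogonal to $q_2,\dots,q_n$.

In particular, the hyperplane

$$H(Q)=\{p\in\mathbb R^r\mid\langle v,p\rangle=-2\sigma/\delta\}$$

meets $\frac12B$.

**Lemma 3.5** *For sufficiently small $\delta$, the constraint (7) satisfies Assumption 1.1, and $K$ is strictly convex. Let $\alpha>0$ satisfy $\varepsilon_k^\alpha=o(\ell_k)$. Then $Q\in E_\alpha$ whenever some $R\in\mathcal R$ satisfies $QR\in\mathcal U$ and $H(QR)\cap\mathcal P\ne\emptyset$.*

**Proof.** Clearly $K\subseteq B$. For $z\in B$ we have $1-h\ge\|z-e_1\|^2/2$, and hence

$$\Gamma(z)\le4\delta^2-\tfrac14\|z-e_1\|^2.\tag{8}$$

This gives $g(0)=-1$.

On a segment in $\operatorname{bd}K$, all summands in (7) would be affine, and one of them would be positive on a subsegment. Since $\chi_{\delta^2}$ is strictly convex and increasing where it is positive, its argument would be constant there. But neither $\|\cdot\|^2$ nor $\Gamma$ is constant on a segment, as $\Phi$ is strictly convex. So $K$ is strictly convex.

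For the last assertion we may assume $R=\mathrm{Id}$, in view of $QK=(QR)(R^{-1}K)$. Choose $y\in Z$ with $p=\nabla F(y)\in H(Q)$, and choose $y'$ as above. Let $\bar z=(h,w)$ be the point with $w=\delta(y,y')$ and $\Gamma(\bar z)=0$. Then $\|w\|\le3\delta$ and $3\delta^2\le1-h-\|w\|^2/4\le4\delta^2$. For small $\delta$ it follows that $\|\bar z-e_1\|\le4\delta$ and

$$\|\bar z\|^2-1\le\tfrac12\|w\|^2-6\delta^2+O(\delta^4)<-\delta^2 .$$

For every other $R'\in\mathcal R$ we have $\|\bar z-R'e_1\|\ge6\delta$, so (8) gives $\Gamma(R'^{-1}\bar z)<-\delta^2$. Near $\bar z$, the set $K$ thus coincides with $\{\Gamma\le0\}$.

The normal $\nabla\Gamma(\bar z)=(1,\delta p/2,\delta y'/2)$ is orthogonal to $u,q_2,\dots,q_n$, and hence to all rows of $X(Q)$. With $(\bar t,\bar x)=Q\bar z$, the fiber of $QK$ over $\bar t$ therefore lies in a supporting hyperplane. Strict convexity yields $M_Q(\bar t)=\{\bar x\}$ and $f_Q^*(\bar t)=\bar x_1$.

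Put $\lambda_k=\delta\ell_k/\|v\|$. From $p\in H(Q)$ and (3) we obtain

$$\Gamma(\bar z-\lambda_ku)=\tfrac{\delta^2}2\Big(F(y-\lambda_kv/\delta)-F(y)+\langle p,\lambda_kv/\delta\rangle\Big)\le\varepsilon_k .$$

Hence $(t^k,x^k):=Q(\bar z-\lambda_ku-\varepsilon_ke_1)$ lies in $QK$ for large $k$. The vector $Qu$ has vanishing $t$-part and $x_1$-coordinate one. Since $\varepsilon_k=o(\ell_k)$, we arrive at

$$\|t^k-\bar t\|\le\varepsilon_k,\qquad f_Q^*(\bar t)-f_Q^*(t^k)\ge\lambda_k-\varepsilon_k\ge c\,\ell_k$$

for large $k$. This excludes $\alpha$-Hölder continuity. •

**Proposition 3.6** *There is a problem with strictly convex $K$ and one constraint, of class $C^s$ for all $s<r+1$, such that $E_\alpha=SO(N)$ for all $\alpha>1/(r+1)$.*

**Proof.** Take $F$ from Proposition 3.4a). Then $H(Q)$ meets $\mathcal P$ for every $Q\in\mathcal U$, and $\varepsilon_k^\alpha=o(\ell_k)$ for all $\alpha>1/(r+1)$. By Lemma 3.5 it suffices to find, for some small $\delta$, an admissible set $\mathcal R$ such that $Q\mathcal R$ meets $\mathcal U$ for every $Q$.

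Let $\mathcal N$ be a $c_1\delta/2$-net of $SO(N)$ with $|\mathcal N|\le C\delta^{-D}$, and let $\mu$ be $\delta^{1-N}$ times the Haar measure. Choose $m\ge c\delta^{1-r}$ unit vectors $b_i\in\mathbb R^r\times\{0\}$ with mutual distances above $22\delta$. Choose rotations $O_i$ acting only on $t$ with $O_ie_1=b_i$. For $Q\in\mathcal N$ put

$$U_i=\{R\in SO(N)\mid\|QRe_1-b_i\|\le11\delta\},$$

$$G_i=\{Q^{-1}O_iS\mid S\in SO(N),\ \|S-\mathrm{Id}\|<c_1/2,\ \|Se_1-e_1\|<c_1\delta/2\}.$$

The $U_i$ are disjoint, and $G_i\subseteq U_i$. We have $\mu(U_i)\le C$, because $Re_1$ is uniformly distributed on the sphere. We have $\mu(G_i)\ge c$, because $S\mapsto Se_1$ is a submersion. These constants do not depend on $\delta$, so Lemma 3.2 applies for small $\delta$, in view of $r\ge2$.

Let $\mathcal R$ be the set of selected points. By construction the points $Re_1$ are $10\delta$-separated. Given any $Q'\in SO(N)$, take $Q\in\mathcal N$ within distance $c_1\delta/2$, and its selected point $R=Q^{-1}O_iS$. From $X(QR)=X(S)$ and $X(\mathrm{Id})e_1=0$ we obtain $Q'R\in\mathcal U$. •

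**Proposition 3.7** *For each $\beta\in[r+1,\infty)$ there is a problem with one $C^\beta$ constraint and $\dim E_{1/\beta}\ge D-1+r/(\beta-1)$.*

**Proof.** Take $F$ from Proposition 3.4b) and $\mathcal R=\{\mathrm{Id}\}$, and put $d=r/(\beta-1)\le1$. By Lemma 3.5, $E_{1/\beta}$ contains all $Q\in\mathcal U$ for which $H(Q)$ meets $\mathcal P$.

The unit normal $\hat v=v/\|v\|$ and the offset $\hat\sigma=-2\sigma/(\delta\|v\|)$ of $H(Q)$ depend smoothly on $Q$. The mapping $Q\mapsto(\hat v,\hat\sigma)$ is a submersion at the identity, where $\hat\sigma=0$. Indeed, on the subgroup $SO(r+1)$ acting on $(h,y)$ we have $u=q_1$, and $Q\mapsto q_1$ is a submersion onto the unit sphere of $\mathbb R^{r+1}$.

A neighborhood of the identity thus has coordinates in $\mathcal O\times(-2\eta,2\eta)$, with an open set $\mathcal O\subseteq\mathbb R^{D-1}$, in which $\hat\sigma$ is the last coordinate and $\hat v$ is described by $r-1$ of the others. Over a point of $\mathcal O$, the fiber of $E_{1/\beta}$ contains $\{\langle\hat v,p\rangle\mid p\in\mathcal P\cap\eta B\}$.

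By the projection theorem ([9, Ch. 9]), a Borel set of dimension at least $d$, $d\le1$, has projections of dimension at least $d$ onto almost all lines. So almost all of the above fibers have dimension at least $d$. By the slicing inequality ([9, Th. 7.7]), a subset of $\mathbb R^{D-1}\times\mathbb R$ with such fibers over a set of positive measure has dimension at least $D-1+d$. •

### 3.5 The threshold and the dimension formula

The upper and lower bounds now match.

**Theorem 3.8** *Under Assumption 1.1 the following assertions hold.*

*a) For almost every $Q$, both $M_Q$ and $f_Q^*$ are Hölder continuous on their domain with every exponent $\alpha<1/(r+1)$.*

*b) If the constraints are of class $C^{r,1}$, then for almost every $Q$ they are Hölder continuous with exponent $1/2$.*

*c) For all $r\ge2$ and $n\ge1$ there is a problem with $f(t,x)=x_1$, strictly convex $K$ and one constraint, of class $C^{r,\gamma}$ for all $\gamma<1$, such that $f_Q^*$ is not $\alpha$-Hölder continuous for any $Q\in SO(N)$ and any $\alpha>1/(r+1)$.*

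**Proof.** The bound in Proposition 2.4 is below $D$ for $\alpha<1/(r+1)$. With Lemma 2.1c) and a sequence of such exponents, this proves a). Part b) follows in the same way from Proposition 2.6 with $k=r-1$ and $\gamma=1$. Part c) is Proposition 3.6. •

**Theorem 3.9** *Let $r\ge2$, $n\ge1$, $s\in[1,\infty]$ and $\alpha\in[0,1/2]$. Among all problems with $C^s$ constraints which satisfy Assumption 1.1, the maximum of $\dim E_\alpha$ is given by (1), where $1/0=\infty$ and $r/\infty=0$. It is attained with $f(t,x)=x_1$ and a single constraint.*

**Proof.** Put $\beta=\max\{s,1/\alpha\}\ge2$. The bound $\dim E_\alpha\le D$ is trivial. For finite $\beta$, the bound $D-1+r/(\beta-1)$ follows from Lemma 2.1c), combined with Proposition 2.4 if $\beta=1/\alpha$, and with Proposition 2.6 and $E_\alpha\subseteq E_{1/2}$ if $\beta=s$. For $\beta=\infty$, let $s\to\infty$ or $\alpha\searrow0$ in these bounds.

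Equality is attained by Proposition 3.6 for $\beta<r+1$, by Proposition 3.7 and $E_{1/\beta}\subseteq E_\alpha$ for $r+1\le\beta<\infty$, and by Proposition 3.1 and $E_0\subseteq E_\alpha$ for $\beta=\infty$. •

**Remark 3.10** *Theorem 3.8c) persists under every invertible affine transformation of $K$ and for every objective $\langle a,x\rangle$ with $a\ne0$. To see this, let the first $r$ rows of $Q$ span the same space as the first $r$ rows of the transformation. Let $q_1$ be the normalized component, orthogonal to this space, of the gradient of the pulled back objective. Up to an affine reparametrization, the new optimal value function is then a positive multiple of $f_Q^*$ plus an affine function.*

**Remark 3.11** *The singleton condition on the boundary can fail only on a set of rotations of dimension at most $D-1$, by Ewald, Larman and Rogers [3] for $n=1$ and by Zalgaller [14] in general. Together with [12, Th. 2.12], this already gives the upper bound in Theorem 3.9 for $\alpha=0$. It gives no modulus of continuity. In Theorem 3.8c), the singleton condition holds at every boundary parameter for every rotation.*

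*For the related shadow boundaries, Indrei and Nurbekyan [5] prove Hölder continuity in all directions for uniformly convex $C^{1,\gamma}$ bodies. Using an example of Kiselman [6], they also show that smooth bodies admit arbitrarily small exponents in a single direction. By Theorem 3.9, for $C^\infty$ constraints a loss of Hölder regularity of $f_Q^*$ is confined to rotations of codimension at least one. By Theorem 3.8, it can affect all rotations as soon as the smoothness is below $r+1$.*

## 4 Final remarks

With one differentiable constraint and $f(t,x)=x_1$, no Karush-Kuhn-Tucker multiplier exists at any boundary parameter. The formula in [12, Th. 3.21] then gives the directional derivative $-\infty$ in all inward directions, both in Example 1.2 and in Theorem 3.8c). Hölder exponents separate these two situations, which first order analysis cannot distinguish.

The proof of Lemma 3.5 violates the Hölder estimate along a sequence converging to one fixed boundary parameter. Our lower bounds hence also apply to pointwise Hölder estimates whose constants depend on the reference point.

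Finally, Theorem 3.8 makes no assertion about the exponent $1/(r+1)$ itself for constraints below $C^{r,1}$. It also does not treat smoothness classes strictly between $C^{r,1}$ and the intersection of all $C^{r,\gamma}$, $\gamma<1$.
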